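\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\KK}{\mathbb K}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Every positive period is the $p$-radius of two rational matrices when $p$ is odd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which numbers occur as the $p$-radius of a finite family of
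rational matrices, that is, as the growth rate in $p$th mean of a randomly
switched linear system with rational coefficients. For even $p$, a classical
formula shows that only algebraic numbers occur. We prove that odd exponents
behave in the opposite way. There is a real closed field, containing all real
Kontsevich--Zagier periods and closed under exponentials and logarithms, such
that each of its positive elements is the $p$-radius of a pair of rational
matrices, for every odd $p$. In particular, $\sqrt2-1$, $\pi$, $e$, and
$\zeta(3)$ are all attained exactly. The size of the matrices depends on the
number and on $p$, and the matrices may be singular. For integer $p$ and rational
transition probabilities, we also determine for which Markovian switching laws
the same conclusion holds.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\mathcal M=\{A_1,\dotsc,A_N\}$ be an indexed family of real $n\times n$
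matrices. For a word $w=i_1\dotsm i_k$, write $\abs w=k$ and
$A_w=A_{i_k}\dotsm A_{i_1}$. Given $p>0$, the \emph{$p$-radius} of $\mathcal M$ is
\begin{equation*}
\rho_p(\mathcal M)=\lim_{k\to\infty}
\Bigl(N^{-k}\sum_{\abs w=k}\norm{A_w}^p\Bigr)^{1/(pk)},
\end{equation*}
where $\norm\cdot$ is the Euclidean operator norm. This quantity originates in
the work of Jia~\cite{Jia} and Wang~\cite{Wang} on refinement equations. In
control theory, it is the growth rate in $p$th mean of the linear system that
picks its matrix from $\mathcal M$ independently and uniformly at each step.

A formula for $\rho_p$ is known when $p$ is even, and when $p$ is an integer and
the matrices share an invariant proper cone~\cite{Protasov,Zhou}. In other cases
one relies on bounds~\cite{JP} or on convergent
approximations~\cite{Morris1,Morris2}. Ogura, Preciado, and Jungers~\cite{OPJ}
obtained lower bounds for arbitrary matrices by inserting Kronecker weights into
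the known formula, and gave examples without an invariant cone in which their
bound equals $\rho_1$. This raises the question of whether some richer formula of
that kind gives $\rho_p$ exactly for odd $p$. For rational matrices, such a
formula would produce an algebraic number. We are not aware of an earlier
description of the numbers that actually occur.

In this paper we show that, for odd $p$, they include a large part of the
constants of classical analysis. Recall that a real \emph{period}~\cite{KZ} is
the value of an absolutely convergent integral of a rational function over a set
defined by polynomial inequalities, all coefficients being rational. We prove
that every positive number obtained from real periods by field operations, real
roots of polynomials, exponentials, and logarithms is the $p$-radius of a pair of
rational matrices. We do not bound the size of the matrices or require them to be
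invertible, and we do not claim to describe all possible values.

Our question follows those answered by Lind~\cite{Lind} for spectral radii of
nonnegative integer matrices and by Hochman and Meyerovitch~\cite{HM} for
entropies of multidimensional subshifts of finite type. Bell, Diller, and
Jonsson~\cite{BDJ} obtained a transcendental growth rate in algebraic dynamics as
the root of a renewal equation, and equations of this type are also used here. We
borrow several other devices. Rank-one resets and reductions to two matrices
appear in~\cite{BT}. Kiefer~\cite{Kiefer} used sums of absolute values of matrix
products to count words. Algebraic functions were expressed through residues of
rational ones by Furstenberg~\cite{Furstenberg}, and classical constants were
realized by random words in~\cite{FPS}. The main difficulty in our setting is to
prescribe the \emph{root} of a renewal equation, rather than the value of a sum,
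using only nonnegative terms.

The paper is arranged as follows. Section~\ref{sec:values} states the main theorem
and constructs the matrices. Section~\ref{sec:field} studies the numbers to which
the construction applies, and Section~\ref{sec:markov} treats Markovian switching.
We write $\Sigma^*$ for the set of words over a finite alphabet $\Sigma$,
$\varnothing$ for the empty word, $\one$ for the all-ones vector, and $[u^k]F$ for
the coefficient of $u^k$ in $F$. The spectral radius is $\rho(\cdot)$. We will use
the following facts, of which the first and third are immediate from the
definition.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item The number $\Lambda(\mathcal M)=N\rho_p(\mathcal M)^p$ is the reciprocal of
the radius of convergence of $Z_{\mathcal M}(s)=\sum_w\norm{A_w}^ps^{\abs w}$. It
does not change when zero matrices are added to $\mathcal M$.
\item If $p$ is even, then
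$\rho_p(\mathcal M)^p=\rho\bigl(N^{-1}\sum_iA_i^{\otimes p}\bigr)$
\cite{Protasov,Zhou}.
\item For a positive integer $b$, we have
$\rho_{p/b}(A_1^{\otimes b},\dotsc,A_N^{\otimes b})=\rho_p(\mathcal M)^b$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:even}
Let $p$ be even and $\mathcal M$ rational. Put $x=\rho_p(\mathcal M)$ and
$A=N^{-1}\sum_iA_i^{\otimes p}$. Then $x^{2p}$ is an eigenvalue of largest modulus
of the rational matrix $A\otimes A$. Hence $x$ is algebraic, and none of its
conjugates has larger modulus. For instance, $x\neq\sqrt2-1$.
\end{remark}

\section{Values of the $p$-radius}\label{sec:values}

In this section we state the main theorem and prove its part about matrices. We
first need some terminology.

A \emph{rational series} is a function $h(w)=y^\top B_wv$ on $\Sigma^*$, where the
matrices $B_a$ ($a\in\Sigma$) and the vectors $y$ and $v$ are rational~\cite{BR}.
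Equivalently, $h$ is computed by a deterministic finite automaton with finitely
many registers, where each transition updates the registers by a rational affine
map and each state has a rational affine output. (To obtain the matrices, use one
block of coordinates for each state.) The monomials of bounded degree in the
registers are again updated affinely. Therefore a polynomial in the registers may
be output, or added to one further register. In particular, pointwise sums and
products of rational series are rational series. The sequence
$\sum_{\abs w=k}h(w)=y^\top(\sum_aB_a)^kv$ and its partial sums are rational
series over a one-letter alphabet.

\begin{definition}\label{def:K}
A \emph{path weight} is a function $f\colon\Sigma^*\to\QQ$ given by a
deterministic finite automaton with a rational number on each transition. The value
$f(w)$ is the product of these numbers along the run if $w$ is accepted, and is
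zero otherwise. A \emph{test} is an integer-valued rational series $g$ such that
$\abs{g(w)}$ is bounded by a polynomial in $\abs w$. We let $\KK$ be the set of
all numbers
\begin{equation*}
\sum_{w:\,g(w)=0}f(w),
\end{equation*}
where $g$ is a test and $f$ is a path weight with
$\sum_{w\in\Sigma^*}\abs{f(w)}<\infty$.
\end{definition}

Path weights are rational series. Letter counts are tests, and so are integer
polynomials in tests. If words are cut into blocks by marker letters, then the sum
over the blocks of the squares of given tests is a test. Indeed, at each marker
one adds the square to a separate register and restarts the other registers.

Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Let $p$ be an odd positive integer. For every positive $x\in\KK$ there
exist $n\geq1$ and $A_1,A_2\in\QQ^{n\times n}$ such that $\rho_p(A_1,A_2)=x$.
\item The set $\KK$ is a real closed subfield of $\mathbb R$. It contains every
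real period, the exponential of each of its elements, and the logarithm of each
of its positive elements.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every odd $p$, each positive algebraic number, each positive period, and each
of the numbers $e$, $1/\pi$, $e^\pi$, and $2^{\sqrt2}$ is the $p$-radius of a pair
of rational matrices.
\end{corollary}

\begin{remark}
By the Tarski--Seidenberg theorem, a finite optimal value of a semialgebraic
optimization problem with rational data is algebraic. This covers linear matrix
inequalities and sums of squares programs of any fixed size. It also covers the
bound computed in~\cite{OPJ}, which maximizes
$\rho(N^{-1}\sum_iW_i\otimes A_i)$ over matrices $W_i$ that are products of a
diagonal contraction and an orthogonal matrix. For a rational pair with
$\rho_1=\pi$, none of these methods is exact, whatever the size of the weights or
the length of the products to which it is applied.
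\end{remark}

\begin{remark}
The first assertion extends to $p=a/b$, where $a$ is odd and $b$ is any positive
integer. It suffices to realize $x^{1/b}\in\KK$ as an $a$-radius and apply
assertion~3 of Proposition~\ref{prop:known}.
\end{remark}

The following example shows the basic mechanism in small dimension.

\begin{example}
Let $p=1$. Let $\mathcal M$ consist of the four matrices
$\diag(2^a,2^{-a},2^b,2^{-b},1)$ with $a,b=\pm1$, and of $\one y^\top$, where
$y=(4,4,4,4,-17)^\top$. A product $D$ of the diagonal matrices satisfies
$y^\top D\one=-1$ if $D=I$, and $y^\top D\one\geq\norm D/2$ otherwise. Exactly
$\binom{2j}{j}^2$ products of length $2j$ equal $I$, and none of odd length does.
Summing over words in the diagonal matrices, we obtain for $0<s<1/5$
\begin{equation*}
H(s)=s\sum_w\abs{y^\top D_w\one}s^{\abs w}
=s\Bigl(\frac{16}{1-5s}-\frac{17}{1-4s}+\frac4\pi\,\mathrm K(4s)\Bigr),
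\end{equation*}
where $\mathrm K$ is the complete elliptic integral of the first kind, as a
function of the modulus. Cutting products at the factors $\one y^\top$ shows that
the radius of convergence of $Z_{\mathcal M}$ is the root $s_0\approx0.116$ of
$H(s)=1$. By a theorem of Schneider~\cite{Schneider}, $\mathrm K(t)/\pi$ is
transcendental for algebraic $t\in(0,1)$. Hence $\rho_1(\mathcal M)=1/(5s_0)$ is
transcendental.

In this example the singular matrix can be removed. Replace it by the two
invertible matrices $(\one y^\top\pm\delta I)/2$, with $\delta>0$ small and
rational. Let $\mathcal B$ be the ball of radius $1/(4\norm y)$ about $\one$. For
$v\in\mathcal B$, the number $y^\top Dv$ has the sign of $y^\top D\one$ and modulus
at least $\norm D/4$. Thus $(\one y^\top\pm\delta I)Dv\in(y^\top Dv)\mathcal B$ for
every $D$. It follows that every product maps $v$ to a vector whose entries have a
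common sign, and that this sign does not depend on the choices of $\pm$. Summing
the $\ell^1$ norms over these choices gives the $\ell^1$ norm for the original
family. Since $\mathcal B$ contains a basis, $\Lambda$ is unchanged. We obtain six
invertible rational $5\times5$ matrices with transcendental $1$-radius.
\end{example}

We now turn to the first assertion of Theorem~\ref{thm:main}. We begin with the
general form of the renewal equation in the example.

\begin{proposition}\label{prop:renewal}
Let $h$ be a rational series on $\Sigma^*$ with $h(\varnothing)=0$. If $\xi>0$ and
$\sum_w\abs{h(w)}^p\xi^{-\abs w}=1$, then $\Lambda(\mathcal M)=\xi$ for a family
$\mathcal M$ of $2\abs\Sigma$ rational matrices.
\end{proposition}

\begin{proof}
Write $h(w)=y^\top B_wv$ in the smallest possible dimension. Then the vectors
$B_\alpha v$ span the whole space and the covectors $y^\top B_\beta$ span its dual,
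since otherwise we could pass to a subspace or a quotient. Hence $\norm{B_w}$ is at
most a constant times $\max\abs{h(\alpha w\beta)}$, where $\alpha$ and $\beta$
range over a fixed finite set. In particular,
$\sum_w\norm{B_w}^p\xi^{-\abs w}<\infty$.

Let $\mathcal M$ consist of $B_a$ and $vy^\top B_a$ for $a\in\Sigma$. A product
with $j\geq1$ factors of the second kind has the form
\begin{equation*}
h(w_2)\dotsm h(w_j)\,(B_{w_{j+1}}v)(y^\top B_{w_1}),
\end{equation*}
where $w_1,\dotsc,w_j$ are nonempty. With $H(s)=\sum_w\abs{h(w)}^ps^{\abs w}$, we
therefore have
\begin{equation*}
Z_{\mathcal M}(s)=\sum_w\norm{B_w}^ps^{\abs w}+U(s)V(s)\sum_{j\geq0}H(s)^j,
\end{equation*}
where $U(s)=\sum_w\norm{B_wv}^ps^{\abs w}$ and
$V(s)=\sum_{w\neq\varnothing}\norm{y^\top B_w}^ps^{\abs w}$. Both are positive and
finite for $0<s\leq1/\xi$. Thus $Z_{\mathcal M}(s)$ converges for $0<s<1/\xi$ and
diverges at $s=1/\xi$.
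\end{proof}

The next identity will turn nearly constant sequences into sums of $p$th powers of
positive sequences. It is trivial for $p=1$.

\begin{proposition}\label{prop:identity}
For odd $p$, there are positive rationals $\gamma_1,\dotsc,\gamma_J$ and
polynomials $P_1,\dotsc,P_J\in\QQ[t]$ such that $P_i(0)>0$ and
$1+t=\sum_{i=1}^J\gamma_iP_i(t)^p$.
\end{proposition}

\begin{proof}
In the space of real polynomials of degree at most $p^2$, let $\mathcal C$ be the
convex cone generated by the powers $P^p$ with $P\in\QQ[t]$, $\deg P\leq p$, and
$P(0)>0$. Let $\ell$ be a linear functional that is nonnegative on $\mathcal C$.
By continuity, $\ell(P^p)\geq0$ for all real $P$ with $\deg P\leq p$ and
$P(0)\geq0$. If $P(0)=0$, this applies to both $P$ and $-P$, so $\ell(P^p)=0$
because $p$ is odd. By polarization, $\ell$ vanishes on $t^p,\dotsc,t^{p^2}$.

Every polynomial with positive constant term agrees modulo $t^p$ with some $P^p$,
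where $P$ is real, $\deg P<p$, and $P(0)>0$. So $\ell$ is nonnegative on the open
half-space of these polynomials. By separation, this half-space lies in the
closure of $\mathcal C$, and by convexity it lies in $\mathcal C$. Finally,
Carath\'eodory's theorem writes $1+t$ as a positive combination of linearly
independent generators. The coefficients are then rational.
\end{proof}

The following proposition is the core of the construction.

\begin{proposition}\label{prop:core}
For each odd $p$ there is an integer $N_p$ such that every positive $\xi\in\KK$
equals $\Lambda(\mathcal M)$ for a family $\mathcal M$ of $N_p$ rational matrices.
\end{proposition}

\begin{proof}
Write $\xi=\sum_{g(w)=0}f(w)$ as in Definition~\ref{def:K}. By coding the letters
as binary words of a common length, we may assume that $\Sigma=\{0,1\}$. The series
$\sum_w\abs{f(w)}u^{\abs w}$ is a rational function of $u$ that is bounded in the
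unit disc, so its radius of convergence exceeds one. Fix a rational $R>1$ such that
$r=R^3$ is less than this radius. Put $\varepsilon=R-1$, and fix a positive integer
$T$ with
\begin{equation}\label{eq:T}
2^{(2p+1)/T}\leq R.
\end{equation}
The construction depends on one more integer $m$, which is taken sufficiently
large. The symbol $o(1)$ refers to $m\to\infty$.

\emph{Step 1: an equation with the required root.} Define
\begin{equation*}
c=\sum_{\substack{\abs w<m\\ g(w)=0}}f(w),\quad
Y(u)=\frac1c\sum_{\substack{\abs w\geq m\\ g(w)=0}}f(w)u^{\abs w},\quad
\eta=\frac1c\sum_{\abs w\geq m}\abs{f(w)}r^{\abs w}.
\end{equation*}
Then $c=\xi+o(1)$ is a positive rational, and $\abs{Y(u)}\leq\eta=o(1)$ for
$\abs u\leq r$. Put
\begin{equation*}
s_0=\frac c\xi=\frac1{1+Y(1)}=1+o(1).
\end{equation*}
On the circle $\abs u=r$ we have $\abs{s_0(1+Y(u))}<r$. By Rouch\'e's theorem,
$u-s_0(1+Y(u))$ has exactly one zero inside the circle, counted with multiplicity.
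This zero is $u=1$. Therefore, as in the proof of Lagrange's inversion formula,
\begin{equation*}
0=\frac1{2\pi i}\oint_{\abs u=r}\frac{(1-u)\,du}{u-s_0(1+Y(u))}
=\sum_{k\geq0}s_0^k\,[u^k](1-u)(1+Y(u))^k.
\end{equation*}
Expand the powers of $1+Y$. The terms without $Y$ contribute $1-s_0$, so that
\begin{equation}\label{eq:root}
s_0+E(s_0)=1,\qquad
E(s)=\sum_{k\geq1}s^k\sum_{j=1}^k\binom kj\,[u^k](u-1)Y(u)^j.
\end{equation}

\emph{Step 2: writing $E$ as a sum over words.} We use words with two tracks of
equal length. The first track holds an optional initial symbol $\diamond$,
followed by $j\geq1$ binary blocks $w_1,\dotsc,w_j$. Each block has length at least
$m$, and its last letter is marked. The second track holds arbitrary bits, of
which $j'$ are ones. The alphabet has ten letters. For such a word $w$, put
\begin{equation*}
f_1(w)=\pm\,\varepsilon^{j'}\prod_{i=1}^j\frac{f(w_i)}{c\,\varepsilon},\qquad
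g_1(w)=(j-j')^2+\sum_{i=1}^jg(w_i)^2,
\end{equation*}
where the sign is $+$ if $\diamond$ is present and $-$ otherwise. On all other
words put $f_1=0$. Then $f_1$ is a path weight, and $g_1$ extends to a nonnegative
test that does not depend on $m$. There are $\binom kj$ second tracks of length $k$
with $j'=j$, and for these the powers of $\varepsilon$ cancel. Hence
\begin{equation}\label{eq:E}
E(s)=\sum_{g_1(w)=0}f_1(w)s^{\abs w}.
\end{equation}
The sum of $\varepsilon^{j'}$ over all second tracks of length $k$ is $R^k$.
Consequently,
\begin{equation}\label{eq:small}
\sum_w\abs{f_1(w)}R^{2\abs w}=(1+r)\sum_{j\geq1}(\eta/\varepsilon)^j=o(1).
\end{equation}

\emph{Step 3: replacing the test by an absolute value.} Add a third binary track,
which is required to be zero outside the positions $T,2T,\dotsc$. On a word of
length $k$, its free bits encode an integer $0\leq\zeta<2^{\lfloor k/T\rfloor}$,
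which a register can compute. The test $g_1$ grows polynomially, and $f_1(w)=0$
when $\abs w<m$. So for large $m$ we have $g_1(w)<2^{\lfloor\abs w/T\rfloor}$
whenever $f_1(w)\neq0$. Define
\begin{equation*}
f_2(w,\zeta)=
\begin{cases}
\abs{f_1(w)}/2&\text{if $f_1(w)>0$ and $\zeta=0$},\\
\abs{f_1(w)}/2&\text{if $f_1(w)<0$ and $\zeta\neq0$},\\
0&\text{otherwise},
\end{cases}
\end{equation*}
and $b(w,\zeta)=2(g_1(w)-\zeta)^2-1$. A finite automaton can record the sign of
$f_1$ and whether $\zeta=0$. Thus $f_2$ is a nonnegative path weight, while $b$ is a
rational series. Since $p$ is odd, $\abs b^p-b^p$ equals $2$ if $\zeta=g_1(w)$ and
vanishes otherwise. It follows that
$\sum_\zeta f_2\cdot(\abs b^p-b^p)$ equals $\abs{f_1(w)}$ if $f_1(w)>0$ and
$g_1(w)=0$, or if $f_1(w)<0$ and $g_1(w)\neq0$, and is zero in the other cases. By
\eqref{eq:E},
\begin{equation}\label{eq:H}
H(s):=\sum_{w,\zeta}f_2(w,\zeta)\abs{b(w,\zeta)}^ps^{\abs w}=E(s)+S(s),
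\end{equation}
where
\begin{equation*}
S(s)=\sum_{k\geq1}S_ks^k
=\sum_{w,\zeta}f_2(w,\zeta)b(w,\zeta)^ps^{\abs w}
+\sum_{f_1(w)<0}\abs{f_1(w)}s^{\abs w}.
\end{equation*}
Both sums are taken over rational series, so $(S_k)$ is a rational series over one
letter. A word $w$ of length $k$ admits at most $2^{k/T}$ values of $\zeta$, and
$\abs b\leq2\cdot4^{k/T}$ wherever $f_2\neq0$. By \eqref{eq:T} and
\eqref{eq:small}, all these sums converge absolutely for $\abs s\leq R$, and
\begin{equation}\label{eq:S}
\sum_k\abs{S_k}R^k\leq2^p\sum_w\abs{f_1(w)}R^{2\abs w}=o(1).
\end{equation}

\emph{Step 4: making all terms nonnegative.} Equations \eqref{eq:root} and
\eqref{eq:H} give $1=H(s_0)+s_0-S(s_0)$. Subtract $s_0/R$ from both sides and
divide by $1-s_0/R>0$. This yields
\begin{equation*}
1=\frac{H(s_0)}{1-s_0/R}+\sum_{k\geq1}\varepsilon R^{-k}(1+t_k)s_0^k,\qquad
t_k=-\frac1\varepsilon\sum_{j=1}^kS_jR^j.
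\end{equation*}
The sequence $(t_k)$ is a rational series over one letter, and
$\sup_k\abs{t_k}=o(1)$ by \eqref{eq:S}. For large $m$, the polynomials of
Proposition~\ref{prop:identity} therefore satisfy $P_i(t_k)>0$ for all $i$ and $k$.
Thus $1+t_k=\sum_i\gamma_i\abs{P_i(t_k)}^p$. We now fix $m$.

Add new letters $a_0,\dotsc,a_J$ to the twenty letters of Step~3. For a three-track
word $w$, and for $j\geq0$, $k\geq1$, and $1\leq i\leq J$, define
\begin{align*}
f_3(wa_0^j)&=f_2(w)R^{-j},&b_3(wa_0^j)&=b(w),\\
f_3(a_i^k)&=\varepsilon\gamma_iR^{-k},&b_3(a_i^k)&=P_i(t_k).
\end{align*}
Let both functions vanish on all other words. Then $b_3$ is a rational series,
$f_3$ is a path weight with nonnegative transition numbers, and
$f_3(\varnothing)=0$. Since $s_0=c/\xi$, we have
\begin{equation}\label{eq:final}
\sum_wc^{\abs w}f_3(w)\abs{b_3(w)}^p\xi^{-\abs w}=1.
\end{equation}

\emph{Step 5: extracting $p$th roots.} By the Hilbert--Waring
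theorem~\cite{Hilbert}, there is an integer $\omega$, depending only on $p$, such
that every nonnegative integer is a sum of $\omega$ $p$th powers of nonnegative
integers. The same holds for nonnegative rationals, because $i/j=ij^{p-1}/j^p$.
Write each transition number of the path weight $c^{\abs w}f_3(w)$ in this way.
Replace each letter by $\omega$ copies, and put the $\omega$ roots on the
corresponding transitions. We obtain a path weight $\varphi$ such that
$c^{\abs w}f_3(w)$ is the sum of $\abs{\varphi(w')}^p$ over all copies $w'$ of $w$.
By \eqref{eq:final}, Proposition~\ref{prop:renewal} applies to
$h(w')=\varphi(w')b_3(w)$. This proves the claim with $N_p=2\omega(21+J)$.
\end{proof}

It remains to reduce the number of matrices. Suppose that we are given matrices
$A_1,\dotsc,A_{N'}$ and distinct code words $c_1,\dotsc,c_{N'}$ of a common length
$L$ over $\{1,\dotsc,N\}$. For a word $z$ over $\{1,\dotsc,N'\}$, let $c_z$ be the
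concatenation of the corresponding code words. Define block matrices
$C_1,\dotsc,C_N$ whose blocks are indexed by the proper prefixes of the code words,
including $\varnothing$. The matrix $C_i$ maps block $\alpha$ to block $\alpha i$
by the identity if $\alpha i$ is a proper prefix. It maps block $\alpha$ to block
$\varnothing$ by $A_j$ if $\alpha i=c_j$, and to zero in the remaining case.

\begin{proposition}\label{prop:code}
Let $\kappa,s>0$. Let $\mu$ be a nonnegative function on words such that
$\mu(w)/\kappa^{\abs z}$ lies between two positive constants whenever
$\alpha w=c_z\alpha'$ for proper prefixes $\alpha$ and $\alpha'$. Then
$\sum_w\mu(w)\norm{C_w}^ps^{\abs w}$ converges if and only if
$\sum_z\norm{A_z}^p(\kappa s^L)^{\abs z}$ converges.
\end{proposition}

\begin{proof}
The block of $C_w$ from $\alpha$ to $\alpha'$ equals $A_z$ if $\alpha w=c_z\alpha'$,
and is zero if there is no such $z$. Taking $w=c_z$ shows that the first series is
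at least a positive constant times the second. Conversely, $\norm{C_w}^p$ is at
most a constant times the sum of the $p$th powers of the norms of its blocks. Each
triple $(\alpha,z,\alpha')$ determines at most one word $w$, and its length differs
from $L\abs z$ by less than $L$. This gives the reverse estimate.
\end{proof}

\begin{proof}[Proof of assertion 1 of Theorem~\ref{thm:main}]
We use the fact that $\KK$ is a ring containing $\QQ$, which is proved
independently in Proposition~\ref{prop:closure} below. Choose $L$ with
$2^L\geq N_p$. By Proposition~\ref{prop:core}, after adding zero matrices, there is
a rational family $\mathcal M$ of $2^L$ matrices with
$\Lambda(\mathcal M)=(2x^p)^L$. Code its members by the words in $\{1,2\}^L$.
Proposition~\ref{prop:code} with $\mu=\kappa=1$ gives $\Lambda(C_1,C_2)=2x^p$, that
is, $\rho_p(C_1,C_2)=x$.
\end{proof}

\section{The field $\KK$}\label{sec:field}

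In this section we prove the second assertion of Theorem~\ref{thm:main}. For this
purpose we extend Definition~\ref{def:K} from numbers to functions.

Let $r=(r_1,\dotsc,r_d)$ be a vector of positive rationals. The real Laurent series
$F=\sum_\nu F_\nu z^\nu$ with $\norm F=\sum_\nu\abs{F_\nu}r^\nu<\infty$ form a
Banach algebra of functions on the torus
$\mathbb T_r=\{z:\abs{z_i}=r_i\text{ for all }i\}$. A \emph{presentation} of $F$
consists of a path weight $f$, a test $g$, and a map
$\nu\colon\Sigma^*\to\mathbb Z^d$ that is additive under concatenation, such that
\begin{equation*}
F=\sum_{g(w)=0}f(w)z^{\nu(w)}
\end{equation*}
and the \emph{cost} $\sum_{w\in\Sigma^*}\abs{f(w)}r^{\nu(w)}$ is finite. Let
$\mathcal N_r$ be the set of series that have a presentation. For $d=0$, this set is
$\KK$. Below, $u$ is an additional variable with rational radius $\tau>0$. Clearly
$\mathcal N_r\subset\mathcal N_{(r,\tau)}$.

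\begin{proposition}\label{prop:closure}
\begin{enumerate}
\item $\mathcal N_r$ is a ring containing the Laurent polynomials over $\QQ$. The
infimum of the costs of the presentations of $F\in\mathcal N_r$ is $\norm F$.
\item If $F\in\mathcal N_{(r,\tau)}$, then $[u^0]F\in\mathcal N_r$.
\item If $F\in\mathcal N_r$ has no zero on $\mathbb T_r$, then $1/F\in\mathcal N_r$.
\item If $F\in\mathcal N_\tau$ is a power series, $G\in\mathcal N_r$, and
$\norm G<\tau$, then $F\circ G\in\mathcal N_r$.
\item Let $P\in\mathcal N_{(r,\tau)}$ contain no negative power of $u$. Suppose
that, for each $z\in\mathbb T_r$, the function $P(z,\cdot)$ has exactly one zero
$\phi(z)$ in $\abs u\leq\tau$, and that this zero is simple and satisfies
$\abs{\phi(z)}<\tau$. Then $\phi\in\mathcal N_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
A Laurent polynomial over $\QQ$ has a presentation with one one-letter word for
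each monomial, and the cost of this presentation equals its norm. Given
presentations of $F_1$ and $F_2$, introduce markers $\#_1$ and $\#_2$. The words
$w_1\#_1$ and $w_2\#_2$ present $F_1+F_2$, and the words $w_1\#_1w_2\#_2$ present
$F_1F_2$. In both cases we multiply the path weights of the blocks and add the
squares of their tests. The costs are added and multiplied, respectively.

The cost of a presentation is at least $\norm F$. For any $\delta>0$, separating
short from long words gives $F=F_0+F_1$, where $F_0$ is a Laurent polynomial over
$\QQ$ and $F_1$ has a presentation of cost at most $\delta$. Hence $F$ has a
presentation of cost at most $\norm{F_0}+\delta\leq\norm F+2\delta$. This proves
assertion~1.

For assertion~2, let $\nu_u(w)$ be the exponent of $u$. Replace $g$ by
$g^2+\nu_u^2$ and $f(w)$ by $f(w)\tau^{\nu_u(w)}$, and delete the variable $u$. The
cost is unchanged.

For assertion~3, Wiener's lemma shows that the Laurent series of $1/F$ converges
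absolutely on $\mathbb T_r$. So there is a Laurent polynomial $U$ over $\QQ$ such
that $G=1-UF$ has norm less than one. By assertion~1, $G$ has a presentation of cost
less than one. The words $w_1\#\dotsm w_j\#$ with $j\geq0$ then present
$\sum_jG^j$ at finite cost, and $1/F=U\sum_jG^j$.

Assertion~4 follows from the identity $F\circ G=[u^0]\,F(u)/(1-G/u)$.

For assertion~5, note that $1/P\in\mathcal N_{(r,\tau)}$. The residue theorem gives
\begin{equation*}
[u^0]\frac uP=\frac1{\partial_uP(z,\phi(z))},\qquad
[u^0]\frac{u^2}P=\frac{\phi(z)}{\partial_uP(z,\phi(z))}.
\end{equation*}
Both functions belong to $\mathcal N_r$, and the first has no zero on
$\mathbb T_r$. Their quotient $\phi$ therefore belongs to $\mathcal N_r$.
\end{proof}

To integrate, we need the logarithm. The denominators of its Taylor coefficients
involve all primes, whereas those of a path weight involve only finitely many. We
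obtain it from an infinite iteration, all of whose steps are checked by one test.

\begin{proposition}\label{prop:log}
The series $\log(1+z)$ belongs to $\mathcal N_{1/5}$.
\end{proposition}

\begin{proof}
Let $\tau=1/5$, $\phi_1=z/2$, and $\phi_2=z/(2+z)$, so that
$(1+\phi_1)(1+\phi_2)=1+z$. The series $F=\log(1+z)-z+z^2/2$ has no terms of degree
below three. It satisfies
\begin{equation*}
F=G+F\circ\phi_1+F\circ\phi_2=G+\mathcal LF,
\end{equation*}
where $G=\sum_{i=1}^2(\phi_i-\phi_i^2/2)-z+z^2/2$ and
\begin{equation*}
(\mathcal LF)(z)=[u^0]\,K(z,u)F(u),\qquad
K(z,u)=\sum_{i=1}^2\sum_{k\geq3}\Bigl(\frac{\phi_i(z)}u\Bigr)^k.
\end{equation*}
We have $\norm{\phi_1}=\tau/2$ and $\norm{\phi_2}=5\tau/9$. By
Proposition~\ref{prop:closure}, $G\in\mathcal N_\tau$ and
$K\in\mathcal N_{(\tau,\tau)}$. Moreover, $\norm K\leq1/4+125/324<1$. The operator
norm of $\mathcal L$ is at most $\norm K$, so $F=\sum_{j\geq0}\mathcal L^jG$.

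Fix a presentation of $G$, and one of $K$ of cost $\theta<1$. Consider the words
\begin{equation*}
w_1\#_1\dotsm w_j\#_1\,w_{j+1}\#_2\qquad(j\geq0),
\end{equation*}
whose first $j$ blocks come from the presentation of $K$ and whose last block comes
from that of $G$. We write the first block in a separate copy of the alphabet, and
only this block keeps its powers of $z$. Every other power of $z$ or $u$ is
replaced by the same power of $\tau$, which is multiplied into the product of the
path weights. As the test, take the sum of the squared tests of the blocks plus
\begin{equation}\label{eq:neighbors}
\sum_{i=1}^j\bigl(\nu_u(w_i)+\nu_z(w_{i+1})\bigr)^2,
\end{equation}
where $\nu_u$ and $\nu_z$ are the original exponents. The expression
\eqref{eq:neighbors} is a test. Indeed, one register holds $\nu_u$ of the current
block and a second holds the current bracket. At each marker, we add the square of
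the second register to a third, overwrite the second by the first, and clear the
first.

On words that pass the test, the powers of $\tau$ cancel, and the words with a
given $j$ sum to $\mathcal L^jG$. All words with this $j$ together contribute
$\theta^j$ times the cost for $G$. We have thus found a presentation of $F$.
\end{proof}

\begin{proposition}\label{prop:integral}
Let $\phi$ be holomorphic on a connected complex neighborhood of $[0,1]^d$, real on
$[0,1]^d$, and algebraic over $\QQ(z_1,\dotsc,z_d)$. Then
$\int_{[0,1]^d}\phi\in\KK$.
\end{proposition}

\begin{proof}
Let $P\in\QQ[z,u]$ be nonzero and of least degree in $u$ subject to
$P(z,\phi(z))=0$. Then $P$ and $\partial_uP$ are coprime over $\QQ(z)$. Hence there
is a nonzero $\Delta\in\QQ[z]$ such that $\phi(z)$ is a simple root of $P(z,\cdot)$
whenever $\Delta(z)\neq0$.

Fix $b\in[0,1]^d$ and an integer $D>\deg\Delta$. Put $r_i=\delta^{D^i}$, with
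$\delta>0$ small and rational. Distinct monomials of $\Delta(b+z)$ have distinct
orders in $\delta$ on $\mathbb T_r$. So one term dominates the others, and
$\Delta(b+z)$ has no zero on $\mathbb T_r$. Choose a rational point $a\in[0,1]^d$
so close to $b$ that the same holds for $\Delta(a+z)$, and that
$\abs{a_i-b_i}<r_i/5$ for all $i$. As $\delta$ is small, the real Taylor series of
$\phi(a+z)$ converges absolutely on $\mathbb T_r$.

By compactness, there is a rational $\tau>0$ such that, for all $z\in\mathbb T_r$,
no other root of $P(a+z,\cdot)$ lies within $2\tau$ of $\phi(a+z)$. Take
$\phi_0\in\QQ[z]$ with $\norm{\phi(a+z)-\phi_0(z)}<\tau$. Assertion~5 of
Proposition~\ref{prop:closure}, applied to $P(a+z,\phi_0(z)+u)$, shows that
$\phi(a+z)\in\mathcal N_r$.

Let $\alpha_i<\beta_i$ be rationals in $(-r_i/5,r_i/5)$. By
Proposition~\ref{prop:log} and assertion~4 of Proposition~\ref{prop:closure},
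$\mathcal N_r$ contains
\begin{equation*}
J_i=z_i\log\Bigl(1-\frac{\alpha_i}{z_i}\Bigr)
-z_i\log\Bigl(1-\frac{\beta_i}{z_i}\Bigr)
=\sum_{k\geq0}\frac{\beta_i^{k+1}-\alpha_i^{k+1}}{k+1}\,z_i^{-k}.
\end{equation*}
The integral of $\phi$ over the box $a+\prod_i[\alpha_i,\beta_i]$ is the constant
term of $\phi(a+z)J_1\dotsm J_d$, so it belongs to $\KK$.

Thus each point of the cube has a neighborhood in which the integral over every
rational box belongs to $\KK$. By compactness, every box of a sufficiently fine
rational grid lies in such a neighborhood. Summing over the boxes proves the claim.
\end{proof}

We also use the following description of periods, due to Ayoub
\cite[Section~2.2]{Ayoub}; see \cite[Chapter~12]{HMS} for the equivalence of the
usual definitions. \emph{Every period has the form}
\begin{equation}\label{eq:Ayoub}
(2\pi i)^{-j}\int_{[0,1]^d}\phi,
\end{equation}
\emph{where $j\geq0$ and $\phi$ is a complex power series that converges on a
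neighborhood of the closed unit polydisc and is algebraic over
$\QQ(z_1,\dotsc,z_d)$.}

\begin{proof}[Proof of assertion 2 of Theorem~\ref{thm:main}]
Assertions 1 and 3 of Proposition~\ref{prop:closure}, with $d=0$, show that $\KK$
is a field. Let $x\in\mathbb R$ be algebraic over $\KK$, with minimal polynomial
$P$. Choose rationals $a$ and $\tau$ such that $\abs{x-a}<\tau$ and no other root of
$P$ lies in the closed disc of radius $\tau$ about $a$. Assertion~5, applied to
$P(a+u)$, gives $x\in\KK$. Hence $\KK$ is real closed.

If $x\in\KK$ is positive, then $\abs{x^{1/j}-1}<1/5$ for a large integer $j$.
Proposition~\ref{prop:log} and assertion~4 give
$\log x=j\log(x^{1/j})\in\KK$. For any $x\in\KK$ we have $\abs{e^{x/j}-1}<1/5$ for
large $j$. Assertion~5, applied to $\log(1+u)-x/j$, gives $e^{x/j}\in\KK$, and
therefore $e^x\in\KK$.

Finally, Proposition~\ref{prop:integral} gives
$\pi=\int_0^14/(1+z^2)\,dz\in\KK$. If $\phi$ is as in \eqref{eq:Ayoub}, the series
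with conjugate coefficients satisfies the same polynomial equation over $\QQ$. So
Proposition~\ref{prop:integral} applies to the two series formed from the real and
the imaginary parts of the coefficients of $\phi$. It follows that every number
\eqref{eq:Ayoub} lies in the field $\KK+i\KK$, whose real elements are those of
$\KK$.
\end{proof}

\section{The Markovian case}\label{sec:markov}

In this section the matrices are selected by a Markov chain on $\{1,\dotsc,N\}$
with transition matrix $Q=(q_{ij})$. For $w=i_1\dotsm i_k$, put
$\mu(w)=q_{i_1i_2}\dotsm q_{i_{k-1}i_k}$, an empty product being one. The Markovian
$p$-radius introduced in~\cite{OPJ} is given by
\begin{equation*}
\rho_p(\mathcal M,Q)=\lim_{k\to\infty}
\Bigl(\sum_{\abs w=k}\mu(w)\norm{A_w}^p\Bigr)^{1/(pk)}.
\end{equation*}
A \emph{loop} at a state $i$ is a word $w$ that begins with $i$, contains $i$ only
once, and satisfies $\mu(wi)>0$. We call $Q$ \emph{branching} if some state has two
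distinct loops.

\begin{theorem}\label{thm:markov}
Let $p$ be a positive integer and let $Q$ be a rational transition matrix.
\begin{enumerate}
\item If $p$ is even or $Q$ is not branching, then $\rho_p(\mathcal M,Q)$ is
algebraic for every rational family $\mathcal M$.
\item If $p$ is odd and $Q$ is branching, then every positive $x\in\KK$ equals
$\rho_p(\mathcal M,Q)$ for some rational family $\mathcal M$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is shown in \cite[Section~3]{OPJ} that $\rho_p(\mathcal M,Q)$ is the $p$-radius
of the $N^2$ matrices $N^{2/p}q_{ij}^{1/p}A_i\otimes(e_je_i^\top)$, where
$e_1,\dotsc,e_N$ is the standard basis. For even $p$,
Proposition~\ref{prop:known} then shows that $\rho_p(\mathcal M,Q)^p$ is the
spectral radius of the rational matrix
$\sum_{i,j}q_{ij}(A_i\otimes(e_je_i^\top))^{\otimes p}$.

Suppose that $Q$ is not branching. Then each strongly connected component of its
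graph that contains an edge is a single cycle. A path consists of at most $N$
powers of loops and a bounded number of other steps, and there are only
polynomially many paths of each length. By Gelfand's formula,
$\rho_p(\mathcal M,Q)^p$ is the maximum of $(\mu(wi)\rho(A_w)^p)^{1/\abs w}$ over
the finitely many states $i$ and loops $w$ at $i$. This proves the first
assertion.

Now let $p$ be odd, and let $w$ and $w'$ be distinct loops at a state $i$. The
words $c_1=ww'$ and $c_2=w'w$ are distinct, because the occurrences of $i$ determine
their factorization into loops. They have the same length $L$. Put
$\kappa=\mu(wi)\mu(w'i)$. By Theorem~\ref{thm:main}, there is a rational pair with
$\Lambda(A_1,A_2)=x^{pL}/\kappa$. Let $\mathcal M=\{C_1,\dotsc,C_N\}$ be obtained
from this pair and the code words $c_1$ and $c_2$ as in
Section~\ref{sec:values}.

If $\alpha v=c_z\alpha'$ for proper prefixes $\alpha$ and $\alpha'$, then $\mu(v)$
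differs from $\kappa^{\abs z}$ by a bounded number of factors, each a positive entry
of $Q$ or its reciprocal. Proposition~\ref{prop:code} therefore applies. The radius
of convergence $s$ of $\sum_v\mu(v)\norm{C_v}^ps^{\abs v}$ satisfies
$\kappa s^L=1/\Lambda(A_1,A_2)$, so $s=x^{-p}$. Hence $\rho_p(\mathcal M,Q)=x$.
\end{proof}

\section{Conclusion}

We have shown that, for odd $p$, the $p$-radii of pairs of rational matrices include
all positive elements of a real closed field that contains the real periods and is
closed under exponentials and logarithms. The algebraic formula for even $p$
therefore has no counterpart for odd $p$. The same values occur under every rational
branching Markov chain. We do not know whether every $p$-radius of a rational family
with odd $p$ lies in $\KK$, or whether Theorem~\ref{thm:main} remains true for
invertible matrices or for matrices of bounded size.

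\end{document}
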